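# Constraint Sampling as Tsallis Regularization in the Learning of Kantorovich Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiersbach and Milz showed that the dual optimal transport problem over a Lipschitz ball is approximated consistently when its constraint is imposed at only $N$ independent pairs of points. We ask which deterministic problem governs the error. For Ahlfors regular marginals of dimension $d>2$, it is optimal transport with Tsallis regularization of exponent $1+1/d$ and strength $N^{-1/d}$. For every Lipschitz cost whose product coupling is not optimal, the mean sampling error and the regularization bias agree up to constant factors. For $1<d\le2$, they agree up to the additional error of sampling the objective. A Moreau–Yosida penalty adds a quadratic term to the regularizer. We deduce sharp rates for optimal values and Lagrange multipliers, and a sharp rule for the penalty parameter. For the quadratic cost, the rate is $N^{-2/(3d)}$.

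## 1 Introduction

A constraint indexed by a random parameter is often enforced only at finitely many samples. The optimizer can then exploit the gaps between the samples, which biases the optimal value. We determine this bias for the optimal transport problem in [9, Section 7.3]. There, two Lipschitz potentials are learned from $N$ pairs drawn from the product of the marginals $P_1$ and $P_2$, and the cost is evaluated at these pairs only. Two examples show how the answer depends on the geometry. In both, $d\ge2$.

**Example 1.1** (Quadratic cost). Let $c(x,y)=|x-y|^2/2$, and let the marginals have densities bounded above and away from zero on convex bodies in $\mathbb R^d$. The sampled pairs are about $N^{-1/(2d)}$ apart, and their coordinates are about $N^{-1/d}$ apart. Neither distance gives the mean error, which is of exact order $N^{-2/(3d)}$.

**Example 1.2** (Distance cost). Let $c(x,y)=|x-y|$, and let $P_1$ be uniform on a cube. If $P_2=P_1$, the mean error is of exact order $N^{-1/(2d)}$. If $P_2$ is a disjoint translate of $P_1$ along a coordinate axis, it is of exact order $N^{-2/(3d-1)}$.

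One formula accounts for all three exponents. Let $M$ be a compact metric space and $\mathbb P=P_1\otimes P_2$. Let $U_\rho$ be the ball of radius $\rho$ in $\mathrm{Lip}(M)^2$, and write $u_\oplus(x,y)=u_1(x)+u_2(y)$. The dual transport problem is
$$
\vartheta^\star=\max_{u\in U_\rho}\ \int u_\oplus\,\mathrm d\mathbb P\quad\text{s.t.}\quad u_\oplus\le c\quad\mathbb P\text{-a.e.}\tag{P}
$$
Given independent $\xi^i=(x_i,y_i)$ with law $\mathbb P$, its sample average approximation (SAA) is
$$
\max_{u\in U_\rho}\ \frac1N\sum_{i=1}^Nu_\oplus(\xi^i)\quad\text{s.t.}\quad u_\oplus(\xi^i)\le c(\xi^i),\quad i=1,\dots,N.\tag{SAA}
$$
We compare (SAA) with the deterministic problem
$$
\min_f\ \int cf\,\mathrm d\mathbb P+\rho N^{-1/d}\int f^{1+1/d}\,\mathrm d\mathbb P,\tag{1.1}
$$
where $f$ ranges over the densities, relative to $\mathbb P$, of couplings of $P_1$ and $P_2$. Up to an additive constant, (1.1) is Tsallis-regularized optimal transport [13].

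### Literature review and discussion

The closest work is that of Geiersbach and Milz [9]. Their results give the consistency of (SAA) and of its penalized version, without a rate for the optimal value. Bounds for sampled constraints commonly rest on the probability of sampling near a given parameter, as in [12]. For (SAA), the fill distance of the sample gives the bound $(\ln N/N)^{1/(2d)}$ regardless of the cost. Vacher et al. [15] also use random pairs and fill distances. They obtain faster rates for smooth potentials by replacing the inequality with a sum-of-squares identity. The idea of comparing the sampling law with a dual measure goes back to de Farias and Van Roy [6].

Most of statistical optimal transport uses all $n^2$ pairs formed from two samples of size $n$; see [5, 11], and [10] for regularized problems. Quadratic penalties on sampled pairs are used numerically in [14]. The bias of regularized transport is studied in [3, 4, 8], where the regularizer is chosen by the user. To our knowledge, it has not been observed that constraint sampling produces the regularizer in (1.1), and no sharp rate for (SAA) was known.

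The difficulty is the upper bound, because the density $f$ may vary over many scales. We show that potentials whose sum is small on average under a coupling lie close to a low-dimensional space. This step borrows an idea from [1]: functions of small energy are close to the leading eigenspaces of a Markov operator. We combine it with the symmetrization method of [16].

### Contributions

(a) We bound the SAA error from above and below by the bias of (1.1), with and without a Moreau–Yosida penalty. We assume neither uniqueness nor regularity of optimal plans.

(b) We determine the order of the optimality residual of the SAA Lagrange multipliers.

(c) We derive explicit rates and the smallest order of the penalty parameter that preserves them.

### Outline

Section 2 gives the setting, and Section 3 proves the main theorem. Section 4 treats multipliers, and Section 5 the penalty parameter. Section 6 verifies the examples.

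## Notation and conventions

**Function spaces.** The space $(M,d_M)$ has diameter at most two, and $\mathbb B(x;r)$ is a closed ball. As in [9], $\|\cdot\|_{\rm Lip}$ is the maximum of the supremum norm and the Lipschitz constant, and
$$U_\rho=\{u:\|u_1\|_{\rm Lip}+\|u_2\|_{\rm Lip}\le\rho\}.$$

**Probability.** Let $M_k$ be the support of $P_k$, let $\Xi=M_1\times M_2$, and let $\mathbb P_N=N^{-1}\sum_i\delta_{\xi^i}$. We write $\mu[\phi]=\int\phi\,\mathrm d\mu$, and $\mathbb E$ is expectation over the sample. The set $\Pi$ consists of the Borel functions $f\ge0$ on $\Xi$ for which $f\mathbb P$ has marginals $P_1$ and $P_2$.

**Constants.** The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to positive constants. In Sections 2–4, all constants depend only on the numbers $d,a,A$ in Assumption 2.1. Elsewhere they may depend on the fixed problem data, but not on $N$, $\gamma$, or $\tau$. We set $\mathbb D=\{2,1,\frac12,\frac14,\dots\}$, $1/\infty=0$, and $\infty\cdot0=0$.

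## 2 Dual optimal transport and its sample-based approximations

We treat (SAA) together with its Moreau–Yosida regularization by defining
$$
\widehat\vartheta_N^\gamma=\max_{u\in U_\rho}\ \mathbb P_N\Big[u_\oplus-\frac\gamma2(u_\oplus-c)_+^2\Big].\tag{2.1}
$$
The choice $\gamma=\infty$ gives (SAA). Since $U_\rho$ is compact in the supremum norm, the maximum is attained. It is upper semicontinuous in the sample, hence measurable.

**Assumption 2.1** (marginals, cost, and parameters). There are real numbers $d>1$, $0<a\le1\le A$, and $L>0$ with the following properties.

(a) *Lower mass bound:* $P_k(\mathbb B(x;r))\ge ar^d$ for $k=1,2$, $x\in M_k$, and $0<r\le1$.

(b) *Upper mass bound:* $P_2(\mathbb B(y;r))\le Ar^d$ for $y\in M_2$ and $r>0$.

(c) *Cost:* The function $c\colon M^2\to[0,L]$ is $L$-Lipschitz in each variable.

(d) *Parameters:* $\rho\ge8L$ and $8/\rho\le\gamma\le\infty$.

Part (b) concerns only one marginal. Thus $P_1$ may have a smaller dimension, or even finite support, and $d$ is the larger of the two dimensions.

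By Kantorovich duality [17, Theorem 5.10], the minimal transport cost equals $\mathbb P[u^*_\oplus]$ for a pair of mutual $c$-transforms $u^*$. These are $L$-Lipschitz with oscillation at most $L$. Normalizing $\min u_1^*=0$ gives $\|u_k^*\|_{\rm Lip}\le L$. Hence $\vartheta^\star$ is the minimal transport cost. We fix any solution $u^*$ of (P) with these norm bounds and put
$$g=c-u^*_\oplus.$$
Then $0\le g\le3L$ on $\Xi$, and $\mathbb P[cf]-\vartheta^\star=\mathbb P[gf]$ for $f\in\Pi$. The regularization bias is
$$
\Delta(\varepsilon,\gamma)=\inf_{f\in\Pi}\ \mathbb P\Big[gf+\varepsilon f^{1+1/d}+\frac{f^2}{2\gamma}\Big].\tag{2.2}
$$
Jensen's inequality and the nonnegativity of the three terms give
$$
\Delta(\varepsilon,\gamma)\ge\varepsilon,\qquad\Delta(\kappa\varepsilon,\gamma)\ge\kappa\Delta(\varepsilon,\gamma)\quad(0<\kappa\le1).\tag{2.3}
$$

The following duality statement is standard; cf. [7]. Appendix A proves it with the bounds we need.

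**Lemma 2.2.** *Let $\varepsilon>0$ and $\Lambda(s)=\varepsilon s^{1+1/d}+s^2/(2\gamma)$. Under Assumption 2.1, problem (2.2) has a continuous solution $f$, and there are $L$-Lipschitz functions $w_1,w_2$ on $M$ with*
$$
\Lambda'(f)=(w_\oplus-c)_+,\qquad0\le w_1\le L,\qquad-L\le w_2\le L+\Lambda'(1).
$$

Finally, we record the error of sampling the objective. Define
$$
\varepsilon_N=\rho N^{-1/d},\qquad
\sigma_N=\begin{cases}0,&d>2,\\ \rho N^{-1/2}\ln(N+1),&d=2,\\ \rho N^{-1/2},&1<d<2.\end{cases}
$$
By [2, Proposition 1.1], the mean 1-Wasserstein distance between $P_k$ and its empirical measure is at most a universal constant times $t+N^{-1/2}\int_t^1\mathcal N(r)^{1/2}\,\mathrm dr$. Here $t\in(0,1]$ is arbitrary and $\mathcal N(r)$ is the covering number of $M_k$. Assumption 2.1(a) gives $\mathcal N(r)\lesssim r^{-d}$. Taking $t=N^{-1/d}$, we find that
$$
D_N=\sup_{u\in U_\rho}\big|(\mathbb P_N-\mathbb P)[u_\oplus]\big|\quad\text{satisfies}\quad\mathbb ED_N\lesssim\varepsilon_N+\sigma_N.\tag{2.4}
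$$

## 3 Error of SAA optimal values

Let $\Delta_N=\Delta(\varepsilon_N,\gamma)$. Let $\omega=(\mathbb P[c]-\vartheta^\star)/\rho\in[0,1]$ be the relative suboptimality of the product coupling.

**Theorem 3.1.** *Under Assumption 2.1, there is $C=C(d,a,A)$ such that for all $N\ge1$,*
$$
C^{-1}\max\{\Delta_N-2\varepsilon_N,\ \omega\Delta_N\}\ \le\ \mathbb E\widehat\vartheta_N^\gamma-\vartheta^\star\ \le\ \mathbb E\big|\widehat\vartheta_N^\gamma-\vartheta^\star\big|\ \le\ C(\Delta_N+\sigma_N).
$$

For a fixed problem with $d>2$ and $\omega>0$, both the bias and the mean error are therefore of exact order $\Delta_N$, uniformly in $\gamma$. The same holds for $1<d\le2$ whenever $\sigma_N\lesssim\Delta_N$. Since $C$ does not depend on $c$ or $\rho$, these may also vary with $N$.

The lower bound cannot simply be $C^{-1}\Delta_N$. If $\omega=0$ and $\gamma=\infty$, then $c=u^*_\oplus$ on $\Xi$. In that case $\widehat\vartheta_N^\infty=\mathbb P_N[c]$ is unbiased, whereas $\Delta_N=\varepsilon_N$.

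Replacing $(u,c,\gamma)$ by $(u/\rho,c/\rho,\gamma\rho)$ divides all terms in the theorem by $\rho$. For the rest of this section, we therefore assume
$$\rho=1,\qquad L\le1/8,\qquad\gamma\ge8.$$

### 3.1 The lower bound

We start from the regularized potentials and lower one of them by a cone at each violated sample. A cone of depth $p$ has integral at most of order $p^{d+1}$. The exponent conjugate to $d+1$ is $1+1/d$, which explains (1.1).

*Proof of the first inequality in Theorem 3.1.* Choose $\kappa\in(0,1/16]$ with $2^{2d+1}A\kappa^d\le1/d$. Apply Lemma 2.2 with $\varepsilon=\kappa\varepsilon_N$, so that $\Lambda'(1)\le1/4$. Put
$$p=(1+1/d)\,\varepsilon f^{1/d},\qquad I=\mathbb P[f^{1+1/d}].$$
Then $p+f/\gamma=(w_\oplus-c)_+\le1/2$. Define
$$
u_1=w_1,\qquad u_2(y)=w_2(y)-\max_i\big(p(\xi^i)-\tfrac12d_M(y,y_i)\big)_+.
$$
We have $\|u_1\|_{\rm Lip}\le1/8$ and $\|u_2\|_{\rm Lip}\le5/8$, so $u\in U_1$. At every sample, $(u_\oplus-c)_+\le f/\gamma$. The mean penalty in (2.1) is thus at most $\mathbb P[f^2]/(2\gamma)$, and $u$ is feasible if $\gamma=\infty$. Moreover,
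$$
(w_2-u_2)(y_j)\le p(\xi^j)+\sum_{i\ne j}p(\xi^i)\,\mathbf 1\{d_M(y_j,y_i)\le2p(\xi^i)\}.
$$
By independence and Assumption 2.1(b), the mean of the right-hand side is at most
$$
\mathbb P[p]+2^dAN\,\mathbb P[p^{d+1}]\le2\varepsilon+2^{2d+1}A\kappa^d\varepsilon I\le2\varepsilon+\varepsilon I/d.
$$
Since $f\in\Pi$, we also have
$$
\mathbb P[w_\oplus]=\mathbb P[fw_\oplus]=\mathbb P[cf]+(1+1/d)\varepsilon I+\mathbb P[f^2]/\gamma.
$$
Inserting $u$ into (2.1) and using (2.3) gives
$$
\mathbb E\widehat\vartheta_N^\gamma-\vartheta^\star\ge\Delta(\varepsilon,\gamma)-2\varepsilon\ge\kappa(\Delta_N-2\varepsilon_N).\tag{3.1}
$$

For a second bound, let $r=(2AN)^{-1/d}$. Call $i$ isolated if $d_M(y_i,y_j)>r$ for all $j\ne i$. Given $\xi^i$, this has probability at least $1/2$. Set
$$
u_1=u_1^*,\qquad u_2(y)=u_2^*(y)+\max_{i\text{ isolated}}\big(\min\{g(\xi^i),r/2\}-\tfrac12d_M(y,y_i)\big)_+,
$$
with an empty maximum read as zero. Again $u\in U_1$. At $y_j$, the added term equals $\min\{g(\xi^j),r/2\}$ if $j$ is isolated, and zero otherwise. Hence $u$ is feasible for (SAA). As $g\le1/2$ and $r\le1$, we have $\min\{g,r/2\}\ge rg$, and so
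$$
\mathbb E\widehat\vartheta_N^\gamma-\vartheta^\star\ge r\,\mathbb P[g]/2\gtrsim\omega\varepsilon_N.\tag{3.2}
$$
The claim follows from (3.1), (3.2), and $\omega\Delta_N\le(\Delta_N-2\varepsilon_N)_++2\omega\varepsilon_N$. ∎

### 3.2 The upper bound

The proof needs four lemmas. Throughout this subsection, $f$ is a continuous solution of (2.2) for $\varepsilon=\varepsilon_N$, and $I=\mathbb P[f^{1+1/d}]\ge1$. Let $\mathcal F=\{w_\oplus:w\in U_2\}$. For $\phi\in\mathcal F$, define the energy at scale $t$ by
$$e_t(\phi)=\mathbb P\big[f\min\{\phi^2/t^2,1\}\big].$$
It is nonincreasing in $t$. Summing two geometric series gives
$$
\sum_{t\in\mathbb D}t\,e_t(\phi)\le4\,\mathbb P[f|\phi|].\tag{3.3}
$$

For each $t\in\mathbb D$, partition $M_k$ into the Voronoi cells of a maximal $(t/400)$-separated subset, breaking ties in a fixed order. These *cells of scale $t$* have diameter at most $t/200$. By Assumption 2.1(a), their mass is at least $a(t/1200)^d$.

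The first lemma bounds the complexity of the level sets of $\phi$ by its energy. A *trace* of a family of sets on a finite set is the intersection of that finite set with a member of the family.

**Lemma 3.2.** *There are deterministic countable families $\mathcal E_{t,q}$ of Borel subsets of $\Xi$, indexed by $t\in\mathbb D$ and integers $q\ge1$, and a constant $C_1$, with the following properties.*

(a) *For every $b\in(0,1/2]$, the family $\mathcal E_{t,q}$ has at most $b^{-C_1q}\mathrm e^{12bn}$ traces on any $n$ points.*

(b) *For every $\phi\in\mathcal F$ and $t\in\mathbb D$, there are $q\lesssim t^{1-d}I+t^{-d}e_t(\phi)$ and $E\in\mathcal E_{t,q}$ such that*
$$\{t\le\phi\le2t\}\subset E\subset\{\phi\ge t/10\}.$$

*Proof. Step 1: a low-dimensional space.* Let $s\in\mathbb D$ and $f_s=f\mathbf 1\{f\le s^{-d}\}$. Then
$$\mathbb P[f_s^2]\le s^{1-d}I,\qquad\mathbb P[f-f_s]\le sI.$$
Regard the elements of $\mathcal H=L^2(P_1;\mathbb C)\times L^2(P_2;\mathbb C)$ as functions on the disjoint union of $M_1$ and $M_2$. The operator
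$$
K_sz=\Big(\int f_s(\cdot,y)z_2(y)\,\mathrm dP_2(y),\ \int f_s(x,\cdot)z_1(x)\,\mathrm dP_1(x)\Big)
$$
is self-adjoint on $\mathcal H$, with squared Hilbert–Schmidt norm $2\mathbb P[f_s^2]$. Let $V_s$ be the span of its eigenvectors with eigenvalue greater than $1/2$. Then $\dim V_s\le8s^{1-d}I$. Because $f\in\Pi$,
$$
\langle z,z-K_sz\rangle=\mathbb P\big[f_s|z_1(x)-z_2(y)|^2\big]+\mathbb P\big[(f-f_s)(|z_1(x)|^2+|z_2(y)|^2)\big].
$$
In particular, all eigenvalues are at most one. The orthogonal projection $\zeta$ of $z$ onto $V_s$ therefore satisfies $\|z-\zeta\|^2\le2\langle z,z-K_sz\rangle$.

For $\phi=w_\oplus$ with $w\in U_2$, take $z=(\mathrm e^{\mathrm iw_1/s},\mathrm e^{-\mathrm iw_2/s})$. Since $|z_1(x)-z_2(y)|=|\mathrm e^{\mathrm i\phi/s}-1|$, we obtain
$$\|z-\zeta\|^2\le8e_s(\phi)+4sI.$$

*Step 2: uniform approximation.* Let a bar denote averaging over the cells of scale $s$. The function $z$ is $(2/s)$-Lipschitz on each $M_k$, so $|z-\bar z|\le1/100$. Let $S$ be the set of cells on which $|\bar z-\bar\zeta|>1/100$. Averaging is a contraction on $\mathcal H$, so $|S|\lesssim s^{-d}\|z-\zeta\|^2$. Consequently,
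$$
\dim V_s+|S|\le C_2\big(s^{1-d}I+s^{-d}e_s(\phi)\big).\tag{3.4}
$$
The function equal to $\bar z$ on the cells in $S$ and to $\bar\zeta$ elsewhere is uniformly within $1/50$ of $z$. It belongs to
$$W_{s,S}=\{\bar\zeta':\zeta'\in V_s\}+\operatorname{span}\{\mathbf 1_Q:Q\in S\}.$$
Fix a countable dense subset of each space $W_{s,S}$ in advance. We may then choose $\tilde z^s$ in that subset with $\sup|z-\tilde z^s|\le1/40$.

*Step 3: the families, and part (b).* For complex $\beta$, let $|\beta|_\infty=\max\{|\operatorname{Re}\beta|,|\operatorname{Im}\beta|\}$. Put $q_s=(t/s)^{d-1}q$. Let $\mathcal E_{t,q}$ consist of all sets
$$
E=\bigcap_{s\in\mathbb D,\ s\ge t}\Big\{(x,y)\in\Xi:\ \big|\tilde z_1^s(x)-\mathrm e^{3\mathrm it/(2s)}\tilde z_2^s(y)\big|_\infty\le0.55\Big\},\tag{3.5}
$$
where each $\tilde z^s$ lies in the chosen subset of some $W_{s,S}$ with $\dim V_s+|S|\le q_s$.

Given $\phi$, take $q=\lceil C_2(t^{1-d}I+t^{-d}e_t(\phi))\rceil$. Rounding up costs only a constant factor, because $t^{1-d}I\ge2^{1-d}$. By (3.4) and $e_s\le e_t$, the functions from Step 2 define a member $E$ of $\mathcal E_{t,q}$.

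Fix $(x,y)\in\Xi$, and let $\theta=\phi(x,y)-3t/2$. With $z$ in place of $\tilde z^s$, the complex number in (3.5) has modulus $|\mathrm e^{\mathrm i\theta/s}-1|$. If $t\le\phi(x,y)\le2t$, this modulus is at most $1/2$ for all $s\ge t$, so $(x,y)\in E$.

Conversely, let $(x,y)\in E$. Then $|\mathrm e^{\mathrm i\theta/s}-1|\le0.55\sqrt2+0.05<0.83$ at every scale in (3.5). At these scales,
$$|\theta|\le\pi s\quad\text{implies}\quad|\theta|\le0.83\,\pi s/2<1.4s.$$
The premise holds for $s=2$, since $|\theta|\le5$. The conclusion at $s$ implies the premise at $s/2$. By induction, $|\theta|\le1.4t$, and hence $\phi(x,y)\ge t/10$.

*Step 4: part (a).* Recall that $m$ closed half-spaces in a real space of dimension at most $D$ give rise to at most $\sum_{j\le D}\binom mj$ membership patterns. Also, by the binomial theorem,
$$\sum_{j\le D}\binom mj\le\delta^{-D}\mathrm e^{\delta m}\qquad(0<\delta\le1).$$
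Fix $n$ points and a scale $s$. At most $2n$ cells contain one of their coordinates, and the other cells can be deleted from $S$ without changing the trace. This leaves at most $\delta^{-q_s}\mathrm e^{2\delta n}$ choices of $S$. For each choice, the trace of the set at scale $s$ in (3.5) is determined by $4n$ linear inequalities on a real space of dimension at most $2q_s$. There are thus at most $\delta^{-3q_s}\mathrm e^{6\delta n}$ traces at this scale.

Choose $\delta=bt/s$ and multiply over $s=2^jt$. This proves (a) with $C_1=3\sum_{j\ge0}(1+j)2^{-j(d-1)}$. ∎

**Lemma 3.3.** *Let $\Xi'\subset\Xi$ be a Borel set, $t\in\mathbb D$, $b\in(0,1/2]$, and $C_3=3(C_1+1)$. There is a random variable $R\ge0$ with $\mathbb ER\lesssim1+bN\mathbb P(\Xi')$ such that, for all $q$ and $E\in\mathcal E_{t,q}$,*
$$
N\mathbb P(E\cap\Xi')\le2N\mathbb P_N(E\cap\Xi')+C_3q\ln(1/b)+R.
$$

*Proof.* Let $R$ be the smallest nonnegative number for which these inequalities hold. Draw an independent second sample. Let $\chi_i$ and $\chi_i'$ be the indicators of $E\cap\Xi'$ at the $i$th points of the two samples. By Jensen's inequality, $\mathbb ER\le\mathbb ER'$, where
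$$R'=\sup_{q,E}\Big(\sum_i(\chi_i'-2\chi_i)-C_3q\ln(1/b)\Big)_+.$$
For each $i$, independently swap the two $i$th points with probability $1/2$. This preserves the law of $R'$.

Condition on the unswapped samples, and let $n$ be the number of their points in $\Xi'$. For fixed $E$, the conditional mean of $\exp((\chi_i'-2\chi_i)/3)$ is $1$, $\mathrm e^{-1/3}$, or $(\mathrm e^{1/3}+\mathrm e^{-2/3})/2$. All three are at most one. By Lemma 3.2(a), the conditional mean of $\mathrm e^{R'/3}$ is at most
$$1+\sum_{q\ge1}b^q\mathrm e^{12bn}\le2\mathrm e^{12bn}.$$
Jensen's inequality now gives $\mathbb ER\le3\ln2+72bN\mathbb P(\Xi')$. ∎

We use these lemmas to control the values of $\phi$ below the threshold $T=f^{-1/d}$.

**Lemma 3.4.** *There is a random variable $Z\ge0$ with $\mathbb EZ\lesssim\varepsilon_NI$ such that, for all $\phi\in\mathcal F$,*
$$
\mathbb P\big[f\phi\,\mathbf 1\{0<\phi\le T\}\big]\le80\cdot2^d\,\mathbb P_N[f\phi_+]+\tfrac12\mathbb P[f|\phi|]+Z.
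$$

*Proof.* For $h\in2^{\mathbb Z}$, let $\Xi_h=\{h/2<\varepsilon_Nf^{1/d}\le h\}$. These sets partition $\{f>0\}$. On $\Xi_h$,
$$2^{-d}Nh^d<f\le Nh^d,\qquad T<2\varepsilon_N/h.$$
For $\eta\in(0,1/2]$ to be chosen, let
$$\mathcal J=\{(h,t)\in2^{\mathbb Z}\times\mathbb D:\ h\le\eta t,\ ht\le2\varepsilon_N\}.$$
At a point of $\Xi_h$ with $0<\phi\le T$, choose $t\in\mathbb D$ with $t\le\phi<2t$. Either $(h,t)\in\mathcal J$, or $\phi<2h/\eta\le4\varepsilon_Nf^{1/d}/\eta$. The left-hand side in the lemma is therefore at most
$$
\frac{4\varepsilon_NI}\eta+\sum_{(h,t)\in\mathcal J}2th^d\,N\mathbb P\big(\Xi_h\cap\{t\le\phi\le2t\}\big).
$$
Apply Lemma 3.2(b), and then Lemma 3.3 with $\Xi'=\Xi_h$ and $b=(h/t)^2$. Each summand is bounded by
$$
\begin{aligned}
&2^{d+2}t\,\mathbb P_N\big[f\mathbf 1_{\Xi_h}\mathbf 1\{\phi\ge t/10\}\big]+C_4\,t\,e_t(\phi)\,(h/t)^d\ln(t/h)\\
&\qquad+C_4\,I\,ht\,(h/t)^{d-1}\ln(t/h)+2th^dR_{h,t},
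\end{aligned}
$$
where $C_4$ and $R_{h,t}$ depend on neither $\phi$ nor $\eta$. We sum the four terms separately.

The first terms sum to at most $80\cdot2^d\,\mathbb P_N[f\phi_+]$, since $\sum_tt\,\mathbf 1\{\phi\ge t/10\}\le20\phi_+$.

For the second terms, $d>1$ gives $\sum_{h\le\eta t}(h/t)^d\ln(t/h)\lesssim\eta$. By (3.3), we can fix $\eta$, depending only on $d$ and $a$, so that they sum to at most $\frac12\mathbb P[f|\phi|]$.

For the third terms, fix the ratio $t/h=2^j$. The corresponding products $ht$ are distinct powers of two bounded by $2\varepsilon_N$. Thus
$$
\sum_{\mathcal J}ht\,(h/t)^{d-1}\ln(t/h)\le4\varepsilon_N\sum_{j\ge1}j2^{-j(d-1)}\lesssim\varepsilon_N.\tag{3.6}
$$

For the fourth terms, Lemma 3.3 gives
$$
\sum_{\mathcal J}th^d\,\mathbb ER_{h,t}\lesssim\sum_{\mathcal J}th^d+\sum_hNh^d\,\mathbb P(\Xi_h)\sum_{t\ge h}\frac{h^2}t\lesssim\varepsilon_N+\sum_hNh^{d+1}\mathbb P(\Xi_h)\lesssim\varepsilon_NI.
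$$
Here we used (3.6), $t\le2$, and $Nh^{d+1}\le2^{d+1}\varepsilon_Nf^{1+1/d}$ on $\Xi_h$.

Let $Z$ be $4\varepsilon_NI/\eta$ plus the sums of the third and fourth terms. ∎

Values above the threshold are controlled by the size of the holes in the sample.

**Lemma 3.5.** *There is a jointly measurable random function $H\ge0$ on $\Xi$ with $\sup_\xi\mathbb E[H(\xi)^2]\lesssim\varepsilon_N$ such that, for all $u\in U_1$, the violation $v=(u_\oplus-c)_+$ satisfies*
$$\mathbb P[(v-H)_+^2]\lesssim\mathbb P_N[v^2].$$

*Proof.* Call a product $Q\subset\Xi$ of two cells of scale $t$ deficient if $\mathbb P_N(Q)<\mathbb P(Q)/2$. By Chernoff's bound, this has probability at most $\exp(-N\mathbb P(Q)/8)\le\exp(-Nt^{2d}/C_5)$. Let $H(\xi)$ be the largest value of $2t$ for which $\xi$ lies in a deficient product of scale $t$, and zero if there is none. Then
$$\mathbb E[H(\xi)^2]\le\sum_{t\in\mathbb D}4t^2\exp(-Nt^{2d}/C_5)\lesssim N^{-1/d}.$$
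Suppose that $v(\xi)>H(\xi)$ and $t\le v(\xi)<2t$ with $t\in\mathbb D$. The product of scale $t$ containing $\xi$ is then not deficient. On this product $v\ge t/2$, because $v$ is 2-Lipschitz in each variable. Hence
$$\mathbb P(v>H,\ t\le v<2t)\le2\,\mathbb P_N(v\ge t/2).$$
Multiply by $4t^2$ and sum over $t\in\mathbb D$. ∎

*Proof of the last inequality in Theorem 3.1.* Let $u\in U_1$, $\phi=(u-u^*)_\oplus$, and $v=(u_\oplus-c)_+$. Then $\phi\in\mathcal F$ and $\phi_+\le g+v$. On $\{f>0\}$,
$$
\phi\,\mathbf 1\{\phi>T\}\le2(\phi-T/2)_+\le2g+2(v-H)_++H^2/T,
$$
where we used $2H-T\le H^2/T$. Integrate this against $f\mathbb P$ and add the inequality of Lemma 3.4.

The term $\frac12\mathbb P[f|\phi|]$ can be moved to the left, since $\phi_+-\frac12|\phi|=\frac12\phi$. Also, $\mathbb P[f\phi]=\mathbb P[u_\oplus]-\vartheta^\star$ because $f\in\Pi$. The Cauchy–Schwarz inequality and Lemma 3.5 then give
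$$
\mathbb P[u_\oplus]-\vartheta^\star\le C_6\Big(Y+\big((\mathbb P+\mathbb P_N)[f^2]\big)^{1/2}\,\mathbb P_N[v^2]^{1/2}\Big),
$$
where
$$Y=(\mathbb P+\mathbb P_N)[fg]+Z+\mathbb P[H^2f^{1+1/d}].$$
The variable $Y$ does not depend on $u$, and $\mathbb EY\lesssim\mathbb P[fg]+\varepsilon_NI$.

Now let $u$ solve (2.1). If $\gamma=\infty$, then $\mathbb P_N[v^2]=0$. Otherwise, subtract the penalty $\frac\gamma2\mathbb P_N[v^2]$ and use Young's inequality. In both cases,
$$
-D_N\le\widehat\vartheta_N^\gamma-\vartheta^\star\le D_N+C_6Y+\frac{C_6^2}{2\gamma}(\mathbb P+\mathbb P_N)[f^2].
$$
The left inequality holds because $u^*$ is feasible for (SAA). Take expectations, and use (2.3), (2.4), and the optimality of $f$. ∎

## 4 Error of SAA Lagrange multipliers

Let $\gamma=\infty$, and let $\rho$ be general again. Problem (SAA) is convex and has the Slater point $(-\rho/2,0)$. Each solution $u_N$ therefore has a Lagrange multiplier. Following [9], we regard it as a nonnegative measure $\lambda_N$ carried by the sample. The Karush–Kuhn–Tucker conditions read
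$$
u_N\in\operatorname*{argmax}_{u\in U_\rho}\,(\mathbb P_N-\lambda_N)[u_\oplus],\qquad\lambda_N[(u_N)_\oplus-c]=0.\tag{4.1}
$$
For a finite nonnegative measure $\lambda$ on $\Xi$, define
$$\operatorname{res}(\lambda)=\lambda[g]+\sup_{u\in U_\rho}(\mathbb P-\lambda)[u_\oplus].$$
The two terms measure the failure of complementarity and of the marginal conditions. Both are nonnegative, and their sum vanishes exactly when $\lambda$ is an optimal transport plan.

**Proposition 4.1.** *Let Assumption 2.1 hold with $d>2$. Every measurable choice of multipliers satisfies*
$$\mathbb E\operatorname{res}(\lambda_N)\asymp\Delta(\varepsilon_N,\infty),$$
*with constants depending only on $d,a,A$.*

*Proof.* Let $m\ge0$ be the maximal value in (4.1). Then $\widehat\vartheta_N^\infty=m+\lambda_N[c]$, so
$$
\widehat\vartheta_N^\infty-\mathbb P_N[u^*_\oplus]=m+\lambda_N[g]-(\mathbb P_N-\lambda_N)[u^*_\oplus].
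$$
Since $\pm4u^*\in U_\rho$, the last term has absolute value at most $m/4$. Therefore $\mathbb E(m+\lambda_N[g])\asymp\mathbb E\widehat\vartheta_N^\infty-\vartheta^\star$. Moreover, $m+\lambda_N[g]$ differs from $\operatorname{res}(\lambda_N)$ by at most $D_N$. Theorem 3.1, (2.3), and (2.4) yield
$$
\mathbb E\operatorname{res}(\lambda_N)\lesssim\Delta_N\lesssim\mathbb E\operatorname{res}(\lambda_N)+\varepsilon_N.
$$

It remains to show that $\operatorname{res}(\lambda_N)\gtrsim\varepsilon_N$. With $r=(2AN)^{-1/d}$, take $u_1=0$ and $u_2(y)=\rho\min\{r,\min_id_M(y,y_i)\}$. Then $u\in U_\rho$ and $\lambda_N[u_\oplus]=0$, whereas Assumption 2.1(b) gives $\mathbb P[u_\oplus]\ge\rho r/2$. ∎

## 5 Sample complexity and the choice of the penalty parameter

Theorem 3.1 reduces the sample complexity to the deterministic quantity (2.2). Its order is explicit when the set of almost tight constraints obeys a power law.

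**Proposition 5.1.** *Let Assumption 2.1 hold with $d\ge2$ and $\gamma\ge1$. Suppose there is $\alpha>0$ such that, for all $\tau\in(0,1]$:*

(a) *Volume bound: $\mathbb P(g\le\tau)\lesssim\tau^\alpha$.*

(b) *Diffuse couplings: some $f\in\Pi$ satisfies $\mathbb P[gf]\lesssim\tau$ and $\mathbb P[f^2]\lesssim\tau^{-\alpha}$.*

*Then*
$$\mathbb E\big|\widehat\vartheta_N^\gamma-\vartheta^\star\big|\asymp N^{-1/(d+\alpha)}+\gamma^{-1/(1+\alpha)}.$$
*The upper bound requires only (b).*

*Proof.* Let $\tau=\max\{N^{-1/(d+\alpha)},\gamma^{-1/(1+\alpha)}\}$. Then
$$\max\{N^{-1/d}\tau^{-\alpha/d},\ \gamma^{-1}\tau^{-\alpha}\}=\tau.$$
Jensen's inequality gives $\mathbb P[f^{1+1/d}]\le\mathbb P[f^2]^{1/d}$ for $f\in\Pi$. Hence (b) implies $\Delta_N\lesssim\tau$.

Conversely, each $f\in\Pi$ satisfies either $\mathbb P[gf]\ge\tau/2$ or $\mathbb P[f\mathbf 1\{g\le\tau\}]\ge1/2$. In the second case, Hölder's inequality and (a) give $\mathbb P[f^{1+1/d}]\gtrsim\tau^{-\alpha/d}$ and $\mathbb P[f^2]\gtrsim\tau^{-\alpha}$. Thus $\Delta_N\gtrsim\tau$.

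Finally, $\sigma_N\lesssim\tau$, and (a) forces $\omega>0$. Apply Theorem 3.1. ∎

Under these hypotheses, the penalized problem attains the rate of (SAA) if and only if
$$\gamma_N\gtrsim N^{(1+\alpha)/(d+\alpha)}.\tag{5.1}$$
Larger penalties do not worsen the order of the error. This differs from the rule $\gamma_N\asymp N^{1/4}$ suggested in [9, Section 5], which concerns strongly convex problems in Hilbert spaces and another error measure.

## 6 Applications

To construct diffuse couplings, split an optimal plan $\lambda^*$ into $n$ pieces $\lambda^l$ of masses $m_l>0$. Replace each piece by the product of its marginals divided by $m_l$. Let $f_{l,k}$ be the density of the $k$th marginal of $\lambda^l$ relative to $P_k$. The new coupling has density
$$f(x,y)=\sum_lf_{l,1}(x)f_{l,2}(y)/m_l.$$
Since $\sum_lf_{l,1}(x)f_{l,2}(y)\le1$ almost everywhere, the Cauchy–Schwarz inequality gives
$$
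\mathbb P[f^2]\le\sum_lP_1[f_{l,1}]\,P_2[f_{l,2}]/m_l^2=n.\tag{6.1}
$$
This construction and the geometric estimates below are adapted from the analysis of regularized transport in [4, 8].

### 6.1 The quadratic cost

Consider Example 1.1 with $M$ the closed unit ball. Assumption 2.1(a)–(c) holds with $L=2$, and we fix $\rho\ge16$. We use Minty's coordinates $\xi_\pm=x\pm y$. For $\xi,\xi'\in\Xi$, the inequality $g(x,y')+g(x',y)\ge0$ yields
$$
|\xi_--\xi_-'|^2\le|\xi_+-\xi_+'|^2+4g(\xi)+4g(\xi').\tag{6.2}
$$

**Volume bound.** By (6.2), every slice of $\{g\le\tau\}$ with fixed $\xi_+$ has diameter $O(\sqrt\tau)$. Fubini's theorem gives $\mathbb P(g\le\tau)\lesssim\tau^{d/2}$.

**Diffuse couplings.** Split $\lambda^*$ according to a grid of side $\sqrt\tau$ in $\xi_+$. There are $O(\tau^{-d/2})$ pieces. Since $g=0$ on the support of $\lambda^*$, each has diameter $O(\sqrt\tau)$ by (6.2). The coupling in (6.1) satisfies
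$$
\mathbb P[gf]=\mathbb P[cf]-\lambda^*[c]=\sum_l\frac1{2m_l}\iint(x-x')\cdot(y-y')\,\mathrm d\lambda^l(\xi)\,\mathrm d\lambda^l(\xi')\lesssim\tau.
$$

Proposition 5.1 applies with $\alpha=d/2$ and gives
$$\mathbb E\big|\widehat\vartheta_N^\gamma-\vartheta^\star\big|\asymp N^{-2/(3d)}+\gamma^{-2/(d+2)}.$$
The threshold (5.1) is $N^{(d+2)/(3d)}$. For $d\ge3$, the mean multiplier residual is also of order $N^{-2/(3d)}$.

For $d\ge5$, the usual estimator based on $n$ points from each marginal has mean error $O(n^{-2/d})$ [5]. With $n^2=N$ cost evaluations, this is $O(N^{-1/d})$. Hence (SAA) is polynomially less accurate for the same number of cost evaluations.

### 6.2 Lipschitz costs and the distance cost

**General costs.** Let Assumption 2.1 hold with $d\ge2$. Suppose that, for some $\alpha>0$, the set $M_1$ can be partitioned into $O(\tau^{-\alpha})$ Borel sets of diameter at most $\tau$. This is always true for $\alpha=d$. Split $\lambda^*$ according to these sets. The construction above then changes the cost by at most $L\tau$. By (6.1) and Proposition 5.1, the mean error of (SAA) is $O(N^{-1/(d+\alpha)})$.

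**Equal marginals.** If $P_1=P_2$ and $c=d_M$, we may take $u^*=0$. Assumption 2.1(b) is then the volume bound with $\alpha=d$. Hence
$$\mathbb E\big|\widehat\vartheta_N^\gamma-\vartheta^\star\big|\asymp N^{-1/(2d)}+\gamma^{-1/(d+1)}.$$

**Translated marginals.** Place the two disjoint cubes of Example 1.2 in the unit ball, and let $\nu$ be the unit vector in the direction of translation. The translation plan and the pair $u_1^*(x)=-\nu\cdot x$, $u_2^*(y)=\nu\cdot y$ have the same value, so both are optimal. Since $\nu\cdot(y-x)$ is bounded below by a positive constant on $\Xi$,
$$g(x,y)=|y-x|-\nu\cdot(y-x)\asymp|y^\perp-x^\perp|^2,$$
where $\perp$ denotes the component orthogonal to $\nu$. This gives the volume bound with $\alpha=(d-1)/2$. Splitting the translation plan by a grid of side $\sqrt\tau$ in $x^\perp$ gives the diffuse couplings. Therefore,
$$\mathbb E\big|\widehat\vartheta_N^\gamma-\vartheta^\star\big|\asymp N^{-2/(3d-1)}+\gamma^{-2/(d+1)}.$$

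## A Appendix

*Proof of Lemma 2.2.* The conjugate $\Lambda^*(r)=\sup_{s\ge0}(rs-\Lambda(s))$ has the continuous derivative $J(r)=(\Lambda')^{-1}(r_+)$. On $\mathcal C(M)^2$, consider
$$\Phi(w)=\mathbb P[w_\oplus-\Lambda^*(w_\oplus-c)].$$
The function $J$ is nondecreasing, has range $[0,\infty)$, and is strictly increasing where positive. For fixed $w_2$, the equation
$$\int J\big(w_1(x)+w_2(y)-c(x,y)\big)\,\mathrm dP_2(y)=1$$
therefore determines $w_1(x)$ uniquely. By concavity, this choice maximizes $\Phi(\cdot,w_2)$. By monotonicity,
$$|w_1(x)-w_1(x')|\le\sup_y|c(x,y)-c(x',y)|\le L\min\{1,d_M(x,x')\}.$$

Starting from any $w$, update $w_1$ in this way. Shift the two components by opposite constants so that $\min w_1=0$, and then update $w_2$ in the same way. The equation for $w_2(y)$ forces $w_\oplus(\cdot,y)-c(\cdot,y)$ to take a value at most $\Lambda'(1)$ and a value at least $\Lambda'(1)$. Hence $-L\le w_2\le L+\Lambda'(1)$.

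These operations do not decrease $\Phi$. They end in the set of $L$-Lipschitz pairs satisfying the bounds of the lemma, which is compact by the Arzelà–Ascoli theorem. So $\Phi$ has a global maximizer $w$ in that set. Its derivative vanishes there, which means that $f=J(w_\oplus-c)$ belongs to $\Pi$.

For any $\tilde f\in\Pi$, the Fenchel–Young inequality gives $\mathbb P[c\tilde f+\Lambda(\tilde f)]\ge\Phi(w)$, with equality for $\tilde f=f$. Thus $f$ solves (2.2). ∎

## References

[1] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM* 62, 2015.

[2] E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. Henri Poincaré Probab. Stat.* 50, 2014. Numbering as in arXiv:1105.5263.

[3] C. Cardoso-Perelló, A. González-Sanz, and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

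[4] G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. Partial Differential Equations* 62, 2023.

[5] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

[6] D. P. de Farias and B. Van Roy. On constraint sampling in the linear programming approach to approximate dynamic programming. *Math. Oper. Res.* 29, 2004.

[7] S. Di Marino and A. Gerolin. Optimal transport losses and Sinkhorn algorithm with general convex regularization. arXiv:2007.00976, 2020.

[8] S. Eckstein and M. Nutz. Convergence rates for regularized optimal transport via quantization. *Math. Oper. Res.* 49, 2024.

[9] C. Geiersbach and J. Milz. Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization. arXiv:2507.06982, 2025.

[10] A. González-Sanz, M. Nutz, and A. J. Stromme. Finite-sample bounds for regularized optimal transport. arXiv:2606.25947, 2026.

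[11] T. Manole and J. Niles-Weed. Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.* 34, 2024.

[12] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Trans. Automat. Control* 60, 2015.

[13] B. Muzellec, R. Nock, G. Patrini, and F. Nielsen. Tsallis regularized optimal transport and ecological inference. *AAAI*, 2017.

[14] V. Seguy, B. B. Damodaran, R. Flamary, N. Courty, A. Rolet, and M. Blondel. Large-scale optimal transport and mapping estimation. *ICLR*, 2018.

[15] A. Vacher, B. Muzellec, A. Rudi, F. Bach, and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. *COLT*, 2021.

[16] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

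[17] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.
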